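# One-Sided Noise Is Bounded Noise: The Price of Positive Perturbation for Every Workload

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, what it costs to forbid negative noise in differential privacy (DP). Consider any workload of linear queries and any $(\epsilon,\delta)$-DP mechanism that never underestimates. If its *expected* overhead on query $i$ is at most $b_i$, we show that some data-independent noise with the same privacy parameters lies in $[0,Kb_i]$ *for all queries at once, with probability one*. The constant $K$ does not depend on the workload or the number of queries, and it tends to 16 as $\epsilon,\delta\to0$. For small $\epsilon$ and $\delta$, a bound on the median overhead suffices, with a larger constant.

Consequently, the optimal expected overhead per query has the same order as the optimal *maximum* error of unconstrained mechanisms, plus the cost of padding a single query. A version that allows occasional underestimation also covers pure DP. As an application, we obtain tight bounds on the average backlog of a private message queue. Over $T$ rounds, the backlog must exceed the root-mean-square error of two-sided counting by a factor $\Omega(\sqrt{\log T})$. Our main tool is a Brunn–Minkowski type theorem for $(\epsilon,\delta)$-DP.

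**CCS Concepts:** Security and privacy → Privacy-preserving protocols.

**Keywords:** One-Sided Noise, Bounded Noise, Differential Privacy, Linear Queries, Continual Counting

## 1 Introduction

A system that hides a side channel can often perturb it in only one direction. An anonymous messaging service can send cover traffic but must not lose real messages [23]. An oblivious algorithm can lengthen an array but must keep its contents [8]. The released quantities are then private *upper bounds* on the true ones, and the excess is paid for in bandwidth, storage or time.

Xiao, Wan, Shi and Devadas [24] studied such noise under two budgets, one for its second moment and one for its maximal magnitude. They found the optimal distribution for a single release and gave an optimizer for independent noise under composition. They also pointed out that no theory explains how much utility the one-sided constraint inherently costs.

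This question is hardest when the released quantities are related, as running totals and range counts are. Good noise is then correlated across queries, and a mechanism may also adapt its noise to the data. The usual construction shifts a two-sided mechanism until even its most negative error becomes positive. Every query then pays for the *maximum* error over the workload. The evident lower bound is the two-sided error of a *typical* query. The ratio between the two can grow without bound, and one might expect a well-designed skewed distribution to avoid paying for the maximum.

We prove that no such design exists, for any workload. A mechanism that excludes negative errors and has small average overhead can always be converted into one whose errors are all small, all the time.

### 1.1 Our Contributions

For a workload matrix $A$, let $\mathrm{Pad}(A)$ be the least expected overhead per query of a one-sided mechanism. Let $\mathrm{Cap}(A)$ be the least range of private non-negative noise, and let $\mathrm{Err}(A)$ be the least expected $\ell_\infty$ error of an unconstrained mechanism. Section 2 has the formal definitions.

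**Average Overhead Equals Worst-Case Overhead.** A one-sided mechanism with mean overhead vector $b$ can be replaced by log-concave additive noise supported on $\prod_i[0,Kb_i]$, with no loss of privacy (Theorem 2). Medians can replace means (Theorem 3).

**The Price of One-Sidedness.** For every $A$, all $0<\epsilon\le1$ and all $0<\delta\le10^{-3}$,

$$\mathrm{Pad}(A)\ \asymp\ \mathrm{Cap}(A)\ \asymp\ \mathrm{Err}(A)+\frac{\max_{ij}|A_{ij}|}{\epsilon}\log\Big(1+\frac{e^\epsilon-1}{\delta}\Big),\tag{1}$$

where $\asymp$ hides only universal constants (Theorem 5). The comparison with $\mathrm{Err}(A)$ extends to mechanisms that underestimate with probability up to $1/2$, including pure DP mechanisms (Theorem 4).

**An Averaging Theorem.** Suppose a private output confines the input to a random convex set. We show that a constant multiple of the *Minkowski average* of that set supports private noise (Theorem 1). All the other results rest on this theorem.

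### 1.2 Concrete Results on Applications

*1.2.1 Provisioning.* The two budgets of [24] are interchangeable up to a constant factor once correlated noise is allowed. If positive noise with second moment $B_i$ on release $i$ is feasible, then so is positive noise that never exceeds $K\sqrt{B_i}$. A hard capacity limit therefore needs no safety factor that grows with the number of releases.

*1.2.2 Message Queues.* Consider a relay that hides arrivals by delaying messages over $T$ rounds. For fixed $\epsilon$ and small fixed $\delta$, its optimal time-averaged backlog is $\Theta(\log^{3/2}T)$, although two-sided counters have root-mean-square error $O(\log T)$. For $\delta=T^{-\Theta(1)}$, the two bounds are $\Theta(\log^2T)$ and $O(\log^{3/2}T)$. Theorem 6 gives the full dependence on $\epsilon$ and $\delta$.

## 2 Preliminaries

### 2.1 Differential Privacy and Workloads

A dataset is a histogram $x\in\mathbb Z_{\ge0}^N$ of unrestricted size. Two datasets are adjacent if their difference lies in $S=\{\pm e_1,\dots,\pm e_N\}$. A workload is a matrix $A\in\mathbb R^{d\times N}$ with no zero row. Its sensitivity vector $\Delta$ has entries $\Delta_i=\max_j|A_{ij}|$. Inequalities, absolute values and positive parts of vectors are taken coordinatewise. Throughout, $\epsilon>0$.

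**Definition 1 (Differential Privacy, see [14]).** *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]+\delta$ for all adjacent $x,x'$ and all events $E$.*

The same inequality then holds for expectations of $[0,1]$-valued functions. We freely use post-processing, basic composition and group privacy [14].

**Definition 2 (One-Sided Mechanisms).** *The overhead of $\mathcal M$ is $\mathcal M(x)-Ax$. The mechanism is one-sided if its overhead is almost surely non-negative for every $x$. A random vector $Z$ is $(\epsilon,\delta)$-private noise if $x\mapsto Ax+Z$ is $(\epsilon,\delta)$-DP.*

With all mechanisms and noises required to be $(\epsilon,\delta)$-private, define

$$\begin{aligned}
\mathrm{Pad}(A)&=\inf_{\mathcal M\text{ one-sided}}\ \sup_x\ \max_i\ \mathbb E[\mathcal M(x)-Ax]_i,\\
\mathrm{Cap}(A)&=\inf\{R:\text{some private noise is supported on }[0,R]^d\},\\
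\mathrm{Err}(A)&=\inf_{\mathcal M}\ \sup_x\ \mathbb E\|\mathcal M(x)-Ax\|_\infty .
\end{aligned}$$

For $\delta>0$ we write $\ell=\epsilon^{-1}\log\big(1+(e^\epsilon-1)/\delta\big)$.

**Remark 1 (General Processing Functions).** Let $\mathcal F$ be any function whose differences on adjacent inputs form a finite set, such as an integer-valued function of bounded sensitivity. Take these differences as the columns of $A$. Additive noise is private for $\mathcal F$ exactly when it is private for $A$. For additive noise, our results therefore do not require linearity.

### 2.2 Stability

For a mass function $q$ on $\mathbb Z^N$ and a vector $a$, put

$$H_{c,a}(q)=\sum_x\big(q(x)-e^cq(x+a)\big)_+ .$$

For a density on $\mathbb R^N$, replace the sum by an integral.

**Definition 3 (Stability).** *A random vector $\xi\in\mathbb R^N$ with density $p$ is $(\epsilon,\delta)$-stable if $H_{\epsilon,a}(p)\le\delta$ for all $a\in S$.*

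*Let $(X,Y)$ be a finitely supported pair with $X\in\mathbb Z^N$. Write $\nu$ for the law of $Y$ and $\mu_y$ for the law of $X$ given $Y=y$. The pair is $(\epsilon,\delta)$-stable if $\sum_y\nu(y)H_{\epsilon,a}(\mu_y)\le\delta$ for all $a\in S$.*

If $\xi$ is $(\epsilon,\delta)$-stable, then $x\mapsto x+\xi$ is $(\epsilon,\delta)$-DP. Hence $z_0+A\xi$ is private noise for any fixed $z_0$. Stability of a pair says that $X$ hides unit shifts even from an observer who knows $Y$.

**Proposition 1 (Prékopa [22]).** *If $f(s,z)$ is log-concave on $\mathbb R\times\mathbb R^N$, then $s\mapsto\int f(s,z)\,dz$ is log-concave.*

## 3 A Lesson from Running a Mechanism Twice

One cost of positivity is already visible for a single query [7, 24]. We record it in the form we need and include the short proof in Appendix A.

**Lemma 1 (Single Query).** *Let $0<\delta\le1/2$. Every one-sided $(\epsilon,\delta)$-DP mechanism satisfies $\sup_x\mathbb E[\mathcal M(x)-Ax]_i\ge\ell\Delta_i/8$ for each $i$.*

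The second cost comes from the interaction between queries. Let $x\in\Gamma=\{0,\dots,n\}^N$. Run a one-sided mechanism on $x$ and, independently, on the complementary histogram:

$$U=\mathcal M(x),\qquad L=nA\mathbf 1-\mathcal M(n\mathbf 1-x).\tag{2}$$

The pair $(U,L)$ is $(2\epsilon,2\delta)$-DP on $\Gamma$. We make two observations.

(1) **The error bars are certain.** We always have $L\le Ax\le U$. Some queries receive long intervals, but the output shows which ones. A two-sided mechanism with small average error provides no such information.

(2) **The average box is small.** Each side of the box $[L,U]$ has mean length at most twice the largest mean overhead of that query. When $d$ is large, however, nearly every realization may have some very long sides.

We would like to replace the random box by its average. Averaging many independent runs would do this, but the privacy loss grows with the number of runs. Conditioning on all sides being short may select an event of negligible probability. The next section performs the averaging at constant cost.

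## 4 Averaging Away Side Information

Let $(X,Y)$ be as in Definition 3, and let $\Gamma_y$ be the support of $\mu_y$. Define the Minkowski average

$$Q=\sum_y\nu(y)\,\mathrm{conv}(\Gamma_y).$$

Let $\Pi(z)$ be the set of distributions on $\{(x,y):x\in\Gamma_y\}$ whose second marginal is $\nu$ and whose first marginal has mean $z$. This set is nonempty exactly when $z\in Q$. For a real function $V$ on the support of $(X,Y)$, define its *envelope*

$$\overline V(z)=\min_{\pi\in\Pi(z)}\mathbb E_\pi V,\tag{3}$$

with $\overline V=+\infty$ outside $Q$. The envelope is convex. On $Q$ it lies between $\min V$ and $\max V$.

**Theorem 1 (Averaging).** *Let $(X,Y)$ be $(\epsilon,\delta)$-stable with $\delta<1$, and put $\kappa=1+e^\epsilon$. For every $V$ and every $\sigma>0$, there is a random vector $\xi\in Q$ with a log-concave density such that*

$$\kappa\xi\text{ is }\big(2\epsilon,\ \kappa(\delta+\sigma)\big)\text{-stable}\qquad\text{and}\qquad\mathbb E\overline V(\xi)\le\mathbb EV(X,Y)+\sigma .$$

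The proof is in Appendix B. We first assign weights to the constraints and find the best distribution $q_y$ on each $\Gamma_y$ for those weights. Optimality gives an identity at every point of $\Gamma_y$, whereas the hypothesis holds only on average. We then take the envelope $\overline v$ of $v=-\log q_y$ and show that the identity passes to $\overline v$ as an inequality. Integrating it shows that the density proportional to $e^{-2\kappa\overline v}$ satisfies the weighted constraint. A fixed-point argument finds weights for which all constraints hold together.

Log-concavity lets us recover the lost privacy by rescaling.

**Lemma 2 (Rescaling).** *Suppose $\xi$ has a log-concave density and is $(\epsilon,\delta)$-stable with $\delta<1$. For every $t\ge1$, the vector $t\xi$ is $\big(\epsilon/t,\ -\log(1-\delta)/t\big)$-stable.*

The proof is in Appendix C.

## 5 Positive Noise for Linear Workloads

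### 5.1 From Average Overhead to Bounded Noise

**Theorem 2 (One-Sided Noise Is Bounded Noise).** *Let $\delta>0$ satisfy $2(1+e^{2\epsilon})\delta<1$, and put*

$$K=\frac{4(1+e^{2\epsilon})^2}{1-2(1+e^{2\epsilon})\delta}.$$

*Let $\mathcal M$ be a one-sided $(\epsilon,\delta)$-DP mechanism for $A$ with finite mean overheads. There exist a convex combination $b$ of finitely many of the vectors $\mathbb E[\mathcal M(x)-Ax]$, and $(\epsilon,\delta)$-private noise $Z$, such that*

$$0\le Z\le Kb\quad\text{with probability one.}$$

*Moreover, $Z=z_0+A\zeta$ for a fixed $z_0$ and an $(\epsilon,\delta)$-stable $\zeta$ with a log-concave density.*

The proof is in Appendix D. We have $K\le500$ for $\epsilon\le1$ and $\delta\le1/40$, and $K\to16$ as $\epsilon,\delta\to0$. If $A$ has integer entries, rounding the output down gives integer padding in the same range.

The theorem also handles general utility losses, a direction left open in [24]. Let $\Phi:\mathbb R_{\ge0}^d\to\mathbb R$ be convex and nondecreasing. Monotonicity and Jensen's inequality give, with probability one,

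$$\Phi(Z/K)\le\Phi(b)\le\sup_x\mathbb E\,\Phi\big(\mathcal M(x)-Ax\big).$$

A single noise distribution does this for all such $\Phi$.

**Remark 2 (Other Orders).** The proof works unchanged for the order defined by any closed convex cone. For example, positive semidefinite noise with mean $B$ can be replaced by noise satisfying $0\preceq Z\preceq KB$ almost surely.

Upper bounds can be combined by taking their minimum. This lets us drop the moment assumption altogether.

**Theorem 3 (Medians Suffice).** *Let $\epsilon\le1/16$ and $0<\delta\le10^{-3}$, and let $m$ have positive entries. Suppose a one-sided $(\epsilon,\delta)$-DP mechanism satisfies $\Pr\big[(\mathcal M(x)-Ax)_i\le m_i\big]\ge1/2$ for every $x$ and every $i$. Then some $(\epsilon,\delta)$-private noise satisfies $0\le Z\le32000\,m$ with probability one.*

The proof is in Appendix E. In particular, allowing each query to receive a useless answer half the time saves only a constant factor.

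### 5.2 The Price of One-Sidedness

Some systems tolerate an occasional underestimate. Under pure DP they must, since strictly one-sided noise is impossible. The conversion still works in this setting.

**Theorem 4 (Allowing Failures).** *Let $\epsilon\le1$, $0\le\delta\le10^{-3}$ and $C=10^5$. Suppose an $(\epsilon,\delta)$-DP mechanism satisfies, for every $x$,*

$$\Pr[\mathcal M(x)\ge Ax]\ge\tfrac12\qquad\text{and}\qquad\mathbb E\big(\mathcal M(x)-Ax\big)_+\le b .$$

*Then some $(\epsilon,\delta)$-private noise $Z$ satisfies*

$$\mathbb E\max_i\frac{|Z_i|}{b_i+\Delta_i/\epsilon}\le C.$$

*If $\delta>0$, it also satisfies $|Z|\le C(b+\ell\Delta)$ with probability one.*

The proof is in Appendix F. We have not optimized the constants in Theorems 3 and 4.

Let $\mathrm{Pad}_{1/2}(A)$ be the infimum of $\|b\|_\infty$ over all $b$ for which the hypothesis of Theorem 4 can be met.

**Theorem 5 (Price of One-Sidedness).** *Let $A$ be any workload and let $\epsilon\le1$. For $0<\delta\le10^{-3}$,*

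$$\mathrm{Pad}(A)\asymp\mathrm{Cap}(A)\asymp\mathrm{Err}(A)+\ell\|\Delta\|_\infty .$$

*For $0\le\delta\le10^{-3}$,*

$$\mathrm{Pad}_{1/2}(A)+\|\Delta\|_\infty/\epsilon\ \asymp\ \mathrm{Err}(A)+\|\Delta\|_\infty/\epsilon .$$

*All implied constants are universal.*

The proof is in Appendix G. Up to constants, positivity thus has exactly two costs. It adds the single-query term of Lemma 1, and it replaces per-query error by maximum error. Every lower bound on private $\ell_\infty$ error for linear queries becomes a lower bound on expected padding.

## 6 Application: Running Counters and Message Queues

Let $x_t$ be the number of messages arriving in round $t$, and let $(A_Tx)_t=x_1+\dots+x_t$ for $t\le T$. The stream is fixed in advance. In this section, assume $\epsilon\le1$ and $0<\delta\le\min\{\epsilon/2,10^{-3}\}$, and put

$$\Lambda=\log(\epsilon/\delta),\qquad\Psi(T)=\frac{\log^{3/2}T\cdot\sqrt{\min\{\log T,\Lambda\}}}{\epsilon}.$$

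Note that $\ell=\Theta(\Lambda/\epsilon)$. The two-sided problem was recently settled by Bairaktari, Dahl and Larsen [3] and by Harrison and Leeman [18].

**Proposition 2 (Two-Sided Counting).** *There are universal constants $c,C_0>0$ such that the following hold.*

*(a) ([18, Theorem 1].) If $n\epsilon\ge C_0$, every $(\epsilon,\delta)$-DP mechanism for the prefix sums of $n$ bits has expected $\ell_\infty$ error at least $c\,\Psi(n\epsilon)$ on some input.*

*(b) ([9, 13]; see [18] for this form.) The binary tree mechanism, with the better of Laplace and Gaussian noise, provides private noise for $A_T$ with expected $\ell_\infty$ error $O(\Psi(T))$. Its root-mean-square error in each round is $O(\Psi(T)/\sqrt{\log T})$.*

**Theorem 6 (One-Sided Counting).** *For $T$ larger than a universal constant,*

$$\inf_{\mathcal M}\ \sup_x\ \frac1T\sum_{t=1}^T\mathbb E[\mathcal M(x)-A_Tx]_t=\Theta\Big(\Psi(T)+\frac\Lambda\epsilon\Big),$$

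*where $\mathcal M$ ranges over one-sided $(\epsilon,\delta)$-DP mechanisms. The lower bound holds even offline. The upper bound is attained online, in every round, with probability one. The same statements hold for $-A_T$.*

The proof is in Appendix H.

Now consider a relay that sends no dummies and has forwarded $D_t$ messages by the end of round $t$. Necessarily $D\le A_Tx$. If the departure pattern is private, then $-D$ is a one-sided mechanism for $-A_T$, and its overhead is the backlog. So the time-averaged expected backlog is $\Omega(\Psi(T)+\Lambda/\epsilon)$ on some input.

Conversely, take the bounded noise $Z\ge0$ from Theorem 6 and set

$$D_t=\max\Big\{0,\ \max_{s\le t}\big\lceil(A_Tx)_s-Z_s\big\rceil\Big\}.$$

This is a valid online schedule, and its backlog never exceeds that order.

## 7 Additional Related Works

**One-Sided and Bounded Noise:** Non-negative noise for a count was studied by Case, Honaker and Movahedi [7] and optimized in [24]. Feldman, McMillan and Talwar [15] use it to mask batch sizes under subsampling and composition. For $T$ arbitrary queries of sensitivity one, Dagan and Kur [12] achieve error $O(\sqrt{T\log(1/\delta)}/\epsilon)$ with bounded noise unless $\delta$ is extremely small. Ghazi, Kumar and Manurangsi [17] obtain this expected $\ell_\infty$ error for all $\delta$. In that setting maximum error costs no more than the usual per-query bound, so the second cost in Theorem 5 does not appear. Abowd et al. [1] study a different constraint, under which the released data must be non-negative.

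**General Workloads:** Geometric methods characterize two-sided error up to polylogarithmic factors [21]. Such bounds cannot resolve the gap between per-query and maximum error, which is itself of logarithmic size. We know of no earlier constant-factor characterization of one-sided error for general workloads. Our use of a uniform prior on a large box follows reductions to data-independent noise, such as that of Bhaskara et al. [4].

**Sources of the Method:** Theorem 1 is a privacy analogue of the Brunn–Minkowski inequality for the first Dirichlet eigenvalue, due to Brascamp and Lieb [6]. Passing an equation to an infimal convolution or a convex envelope is an idea from elliptic equations; see Alvarez, Lasry and Lions [2], Colesanti [10], and Crasta and Fragalà [11]. Those arguments use equality of gradients at contact points. DP involves finite shifts, and the comparison (9) in Appendix B replaces that step. The two-run construction (2) parallels Lieb's theorem on intersections of translated domains [19]. The cutoff in Appendix F is modeled on truncated Laplace noise [16]. Equation (1) was suggested by entropic repulsion, in which a Gaussian field conditioned to stay positive rises to the height of its maximum [5].

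## 8 Conclusions and Future Work

For every linear workload, the mean and the maximal magnitude of optimal positive noise agree up to a universal constant. Both are determined by the two-sided $\ell_\infty$ error and the cost of padding one query.

Several questions remain. Our conversion is an existence result that uses exponentially large convex programs and a fixed point, so an efficient version would be valuable. We do not know the best constant in Theorem 2. Finally, we treat fixed workloads and datasets of unrestricted size. Adaptively chosen queries and small datasets need further ideas.

## References

[1] J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. NeurIPS, 2021.

[2] O. Alvarez, J.-M. Lasry, and P.-L. Lions. Convex viscosity solutions and state constraints. *J. Math. Pures Appl.* 76, 1997.

[3] K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

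[4] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC, 2012.

[5] E. Bolthausen, J.-D. Deuschel, and G. Giacomin. Entropic repulsion and the maximum of the two-dimensional harmonic crystal. *Ann. Probab.* 29, 2001.

[6] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.

[7] B. M. Case, J. Honaker, and M. Movahedi. The privacy-preserving padding problem: Non-negative mechanisms for conservative answers with differential privacy. arXiv:2110.08177, 2021.

[8] T.-H. H. Chan, K.-M. Chung, B. Maggs, and E. Shi. Foundations of differentially oblivious algorithms. *J. ACM* 69, 2022.

[9] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.* 14, 2011.

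[10] A. Colesanti. Brunn–Minkowski inequalities for variational functionals and related problems. *Adv. Math.* 194, 2005.

[11] G. Crasta and I. Fragalà. The Brunn–Minkowski inequality for the principal eigenvalue of fully nonlinear homogeneous elliptic operators. arXiv:1903.06644, 2019.

[12] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. COLT, 2022.

[13] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. STOC, 2010.

[14] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 2014.

[15] V. Feldman, A. McMillan, and K. Talwar. Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139, 2026.

[16] Q. Geng, W. Ding, R. Guo, and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS, 2020.

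[17] B. Ghazi, R. Kumar, and P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. COLT, 2021.

[18] C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

[19] E. H. Lieb. On the lowest eigenvalue of the Laplacian for the intersection of two domains. *Invent. Math.* 74, 1983.

[20] J. Nash. Non-cooperative games. *Ann. of Math.* 54, 1951.

[21] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC, 2013.

[22] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[23] J. van den Hooff, D. Lazar, M. Zaharia, and N. Zeldovich. Vuvuzela: Scalable private messaging resistant to traffic analysis. SOSP, 2015.

[24] H. Xiao, J. Wan, E. Shi, and S. Devadas. One-sided bounded noise: Theory, optimization algorithms and applications. CCS, 2025.

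## A Proof of Lemma 1

Let $s=\epsilon^{-1}\log\big(1+(e^\epsilon-1)/(2\delta)\big)$ and $k=\lfloor s\rfloor$. We have $s\ge1$ because $\delta\le1/2$, and $s\ge\ell/2$ by concavity of the logarithm. Hence $k\ge\ell/4$.

Choose $a\in S$ with $(Aa)_i=\Delta_i$, and let $x=k\mathbf 1$. Consider the event that the $i$-th output is less than $(Ax)_i+k\Delta_i$. It has probability zero on input $x+ka$. By group privacy, its probability on input $x$ is at most $\delta(e^{k\epsilon}-1)/(e^\epsilon-1)\le1/2$. The mean overhead at $x$ is therefore at least $k\Delta_i/2\ge\ell\Delta_i/8$. ∎

## B Proof of Theorem 1

Since $\delta<1$, for each $j$ some $\Gamma_y$ contains two points differing by $e_j$. So the convex set $Q$ contains a segment in each coordinate direction and has positive volume.

Put $h=1/\kappa$ and $M=N+\max_y\log|\Gamma_y|$. Fix $\eta\in(0,\epsilon)$ with $\eta(e^\epsilon+M)\le\sigma$. Let $\mathbb E_c$ denote the average over $c$ uniform in $[\epsilon-\eta,\epsilon]$. In Steps 1–4 we fix a probability vector $w$ indexed by $S\cup\{0\}$.

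**Step 1: an optimal distribution for each $y$.** Over probability vectors $q$ on $\Gamma_y$, extended by zero to $\mathbb Z^N$, minimize

$$J_y(q)=\sum_{a\in S}w_a\,\mathbb E_cH_{c,a}(q)+w_0\sum_xq(x)V(x,y)+\eta\sum_xq(x)\log q(x).$$

This function is continuous and strictly convex, so it has a unique minimizer $q_y$. The minimizer is positive on $\Gamma_y$. Indeed, moving a small mass $s$ to a point of zero mass would change $J_y$ by $\eta s\log s+O(s)<0$.

Let $\lambda_y=J_y(q_y)$. The last term of $J_y$ is non-positive, and $H_{c,a}(\mu_y)\le H_{\epsilon,a}(\mu_y)+\eta e^\epsilon$ for $c$ in our range. Comparing $q_y$ with $\mu_y$ gives

$$\sum_y\nu(y)\lambda_y\le(1-w_0)\delta+w_0\,\mathbb EV(X,Y)+\eta e^\epsilon.\tag{4}$$

Let $v(x,y)=-\log q_y(x)$, which is $+\infty$ for $x\notin\Gamma_y$. For $x\in\Gamma_y$ define

$$r_a(x,y)=v(x+a,y)-v(x,y),\qquad G_{c,a}=\mathbf 1\{r_a>c\}-e^c\,\mathbf 1\{r_{-a}<-c\}.$$

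The first indicator is the condition $q_y(x)>e^cq_y(x+a)$. The second is $q_y(x-a)>e^cq_y(x)$.

For all but finitely many $c$, the function $H_{c,a}$ is linear near $q_y$, and its partial derivative in $q(x)$ is $G_{c,a}(x,y)$. It is also Lipschitz in $q$, uniformly in $c$, so we may differentiate under $\mathbb E_c$. The first-order condition at $q_y$ says that the left side of

$$\sum_{a\in S}w_a\,\mathbb E_cG_{c,a}(x,y)+w_0V(x,y)-\eta\,v(x,y)=\lambda_y\qquad(x\in\Gamma_y)\tag{5}$$

does not depend on $x$. To see that its value is $\lambda_y$, multiply by $q_y(x)$ and sum. Shifting the summation index in the second indicator gives $\sum_xq_y(x)G_{c,a}(x,y)=H_{c,a}(q_y)$, so the total is $J_y(q_y)$. This proves (5).

**Step 2: the envelope.** Fix $z\in Q$, and let $\pi\in\Pi(z)$ attain $\overline v(z)$. For $a\in S$ put

$$D_a(z)=\frac{\overline v(z+ha)-\overline v(z)}{h}\in(-\infty,+\infty].$$

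The minimum in (3) is a finite linear program. By duality, there are $\theta\in\mathbb R^N$ and numbers $\alpha_y$ such that $v(x,y)\ge\theta\cdot x+\alpha_y$ everywhere, with equality on the support of $\pi$. It follows that $\overline v(z')\ge\overline v(z)+\theta\cdot(z'-z)$ for every $z'$. Thus, for every $a\in S$,

$$r_a\ge\theta\cdot a\quad\pi\text{-almost surely},\qquad D_a(z)\ge\theta\cdot a.\tag{6}$$

Suppose $\pi\{r_a\le c\}\ge h$. Take mass exactly $h$ from this event and move it from each $(x,y)$ to $(x+a,y)$. This is allowed, since finiteness of $r_a$ means $x+a\in\Gamma_y$. The new distribution lies in $\Pi(z+ha)$, and the mean of $v$ has increased by at most $hc$. Hence $D_a(z)\le c$.

In the same way, $\pi\{r_{-a}<-c\}\ge h$ implies $D_{-a}(z)<-c$. Taking contrapositives,

$$\pi\{r_a>c\}\ge(1-h)\,\mathbf 1\{D_a(z)>c\},\tag{7}$$

$$\pi\{r_{-a}\ge-c\}\ge(1-h)\,\mathbf 1\{D_{-a}(z)\ge-c\}.\tag{8}$$

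**Step 3: a pointwise comparison.** Define

$$\widehat G_{c,a}(z)=\mathbf 1\{D_a(z)>c\}-e^{2c}\,\mathbf 1\{D_{-a}(z)<-c\}.$$

We claim that for $0\le c\le\epsilon$,

$$\widehat G_{c,a}(z)\le(1+e^c)\,\mathbb E_\pi G_{c,a}.\tag{9}$$

Since $1-h=e^\epsilon/(1+e^\epsilon)\ge e^c/(1+e^c)$, we have $(1+e^c)(1-h)\ge e^c\ge1$. There are two cases.

- *Suppose $\theta\cdot a\le c$.* By (6), $r_{-a}\ge-c$ almost surely and $D_{-a}(z)\ge-c$. The negative terms vanish on both sides of (9), and the claim follows from (7).

- *Suppose $\theta\cdot a>c$.* By (6), $r_a>c$ almost surely and $D_a(z)>c$. So $\mathbb E_\pi G_{c,a}=1-e^c+e^c\,\pi\{r_{-a}\ge-c\}$. By (8),

$$\begin{aligned}(1+e^c)\,\mathbb E_\pi G_{c,a}&=1-e^{2c}+e^c(1+e^c)\,\pi\{r_{-a}\ge-c\}\\&\ge1-e^{2c}+e^{2c}\,\mathbf 1\{D_{-a}(z)\ge-c\}=\widehat G_{c,a}(z).\end{aligned}$$

This proves (9). Now average (5) under $\pi$. Using (9), $\mathbb E_\pi V\ge\overline V(z)$ and $\mathbb E_\pi v=\overline v(z)$, we obtain for every $z\in Q$

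$$\sum_{a\in S}w_a\,\mathbb E_c\frac{\widehat G_{c,a}(z)}{1+e^c}+w_0\overline V(z)\le\sum_y\nu(y)\lambda_y+\eta\,\overline v(z).\tag{10}$$

**Step 4: integration.** Let $p$ be the probability density proportional to $\exp(-2\overline v/h)$. It is log-concave and supported on $Q$. Let $E=\{z:p(z)>e^{2c}p(z+ha)\}$. For $z\in Q$, we have $D_a(z)>c$ exactly when $z\in E$, and $D_{-a}(z)<-c$ exactly when $z-ha\in E$. Therefore

$$\int p\,\widehat G_{c,a}=\int_E\big(p(z)-e^{2c}p(z+ha)\big)\,dz=H_{2c,ha}(p)\ge H_{2\epsilon,ha}(p)\ge0.\tag{11}$$

We next show that $\mathbb E_p\overline v\le M$. Let $z_*$ minimize $\overline v$. Placing the mass of each $y$ on a mode of $q_y$ shows that $\overline v(z_*)\le\max_y\log|\Gamma_y|$.

Put $u=2(\overline v-\overline v(z_*))/h$. By convexity, $u((z+z_*)/2)\le u(z)/2$, so $\int e^{-u/2}\le2^N\int e^{-u}$. This says that $\mathbb E_pe^{u/2}\le2^N$. Jensen's inequality gives $\mathbb E_pu\le2N\log2$, and hence $\mathbb E_p\overline v\le\overline v(z_*)+N\le M$.

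Define

$$g_a(w)=\frac{H_{2\epsilon,ha}(p)}{\kappa}-\delta-\sigma\quad(a\in S),\qquad g_0(w)=\mathbb E_p\overline V-\mathbb EV(X,Y)-\sigma.$$

Integrate (10) against $p$. By (4), (11), the bound $1+e^c\le\kappa$ and the choice of $\eta$,

$$\sum_{a\in S\cup\{0\}}w_a\,g_a(w)\le0\qquad\text{for every }w.\tag{12}$$

**Step 5: choosing the weights.** Each $q_y$ is continuous in $w$, as the unique minimizer of a jointly continuous function on a compact set. Since $q_y$ is positive, $v$ is continuous in $w$ on its fixed finite domain. Changing $v$ by at most $s$ changes $\overline v$ by at most $s$ on $Q$. Hence $p$ is continuous in $w$ in the $L^1$ norm, and every $g_a$ is continuous.

Following Nash [20], consider the map of the simplex given by

$$w_a\mapsto\frac{w_a+g_a(w)_+}{1+\tau(w)},\qquad\tau(w)=\sum_{a\in S\cup\{0\}}g_a(w)_+ .$$

By Brouwer's theorem it has a fixed point $w$, at which $\tau(w)w_a=g_a(w)_+$ for all $a$. If $\tau(w)>0$, then $g_a(w)>0$ whenever $w_a>0$, which contradicts (12). So $g_a(w)\le0$ for all $a\in S\cup\{0\}$.

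Let $\xi$ have the corresponding density $p$. Shifting $\kappa\xi$ by $a$ is the same as shifting $\xi$ by $ha$, so these inequalities are the conclusions of the theorem. ∎

## C Proof of Lemma 2

Let $p$ be the density of $\xi$ and fix $a\in S$. Define

$$\phi(s)=\int\min\{p(z),\,e^{s\epsilon}p(z+sa)\}\,dz=1-H_{s\epsilon,sa}(p).$$

The integrand is the minimum of two log-concave functions of $(s,z)$, so it is log-concave. By Proposition 1, $\phi$ is log-concave. Since $\phi(0)=1$ and $\phi(1)\ge1-\delta$,

$$\phi(1/t)\ge(1-\delta)^{1/t}\ge1+\frac{\log(1-\delta)}t .$$

Thus $H_{\epsilon/t,\,a/t}(p)\le-\log(1-\delta)/t$, which is the claimed stability of $t\xi$. ∎

## D Proof of Theorem 2

Put $\kappa=1+e^{2\epsilon}$ and $t=2\kappa/(1-2\kappa\delta)$. Then $t>4$ and $K=2t\kappa$. Since $-\log(1-s)<s/(1-s)$ on $(0,1)$, we have $-\log(1-2\kappa\delta)<t\delta$. We can therefore fix $n$ so large that $\delta'=2\delta+2/(n+1)$ satisfies

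$$\kappa\delta'<1\qquad\text{and}\qquad-\log(1-\kappa\delta')\le t\delta.\tag{13}$$

Let $X$ be uniform on $\Gamma=\{0,\dots,n\}^N$, and put $b=\mathbb E[\mathcal M(X)-AX]$. Generate $(U,L)$ from $X$ as in (2). Then $L\le AX\le U$ almost surely. Since $n\mathbf 1-X$ is also uniform on $\Gamma$, we have $\mathbb EU-\mathbb EL=2b$.

Define the finite-valued random set

$$Y=\{x\in\Gamma:L\le Ax\le U\}.$$

It contains $X$, and as a function of the input it is $(2\epsilon,2\delta)$-DP. Fix $a\in S$. If $x$ and $x+a$ both lie in $\Gamma$, then

$$\sum_y\big(\Pr[Y=y\mid X=x]-e^{2\epsilon}\Pr[Y=y\mid X=x+a]\big)_+\le2\delta .$$

Also, $\Pr[X+a\notin\Gamma]=1/(n+1)$. Averaging over $x$ shows that $(X,Y)$ is $\big(2\epsilon,\,2\delta+1/(n+1)\big)$-stable.

Apply Theorem 1 with $V=0$ and $\sigma=1/(n+1)$. It gives a log-concave $\xi\in Q$ such that $\kappa\xi$ is $(4\epsilon,\kappa\delta')$-stable. By Lemma 2 and (13), $\zeta=t\kappa\xi$ is $(\epsilon,\delta)$-stable.

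It remains to bound $AQ$. Each $z\in Q$ has the form $\sum_y\nu(y)z_y$ with $z_y\in\mathrm{conv}(\Gamma_y)\subseteq\mathrm{conv}(y)$. By the definition of $Y$ and convexity, $L\le Az_Y\le U$ almost surely. Taking expectations gives $\mathbb EL\le Az\le\mathbb EU$. Hence

$$Z=A\zeta-t\kappa\,\mathbb EL$$

is $(\epsilon,\delta)$-private noise with $0\le Z\le2t\kappa b=Kb$. ∎

## E Proof of Theorem 3

Let $R$ be the infimum of all $R'$ for which some $(\epsilon,\delta)$-private noise satisfies $0\le Z\le R'm$. This infimum is finite. Indeed, the uniform distribution on $[0,1/\delta]^N$ is $(\epsilon,\delta)$-stable, and a translate of its image under $A$ is bounded and non-negative.

Fix $R'>R$ and such a noise $Z$. Let $\mathcal M'(x)$ be the coordinatewise minimum of $Ax+Z$ and 15 runs of $\mathcal M(x)$, all independent. Then $\mathcal M'$ is one-sided and $(16\epsilon,16\delta)$-DP. Its $i$-th overhead never exceeds $R'm_i$, and it exceeds $m_i$ with probability at most $2^{-15}$. So its mean overhead is at most $(1+2^{-15}R')m$.

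We have $16\epsilon\le1$ and $16\delta\le1/40$, so Theorem 2 applies to $\mathcal M'$ with $K\le500$. Multiply the resulting noise by 32. By Lemma 2 and the bound $-\log(1-16\delta)\le32\delta$, the scaled noise is $(\epsilon,\delta)$-private. Therefore

$$R\le16000\,(1+2^{-15}R').$$

Letting $R'\downarrow R$ and using $16000\cdot2^{-15}<1/2$ gives $R<32000$. ∎

## F Proof of Theorem 4

Assume first that $\delta>0$. Choose $n$ with $n+1\ge4/\delta$, let $X$ be uniform on $\Gamma=\{0,\dots,n\}^N$, and generate $(U,L)$ by (2).

**Rounding.** Let $\mathcal V_i=\{(Ax)_i:x\in\Gamma\}$. Round $U_i$ down to an element of $\mathcal V_i$, using $\min\mathcal V_i$ if there is none below it. Round $L_i$ up likewise, using $\max\mathcal V_i$ if there is none above it. If $L\le AX\le U$ held before this post-processing, it still holds afterwards. Neither $(U-AX)_+$ nor $(AX-L)_+$ increases.

The rounded pair $Y=(U,L)$ takes finitely many values, is $(2\epsilon,2\delta)$-DP, and satisfies

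$$\Pr[L\le AX\le U]\ge\tfrac14,\qquad\mathbb E(U-L)_+\le2b.\tag{14}$$

**Reweighting.** Put $\gamma=\delta/(e^\epsilon-1)$ and define

$$\rho(x,Y)=\max_i\frac{\max\{(Ax-U)_i,\ (L-Ax)_i,\ 0\}}{\Delta_i},\qquad\chi=\big((1+\gamma)e^{-\epsilon\rho}-\gamma\big)_+ .$$

Then $\chi=1$ when $\rho=0$, and $\chi=0$ when $\rho\ge\ell$. We always have $\chi\le e^{-\epsilon\rho}$. Moving $x$ by $a\in S$ changes $\rho$ by at most 1, which gives

$$\chi(x,Y)\le\min\{1,\,e^\epsilon\chi(x+a,Y)\}+\delta.$$

Write $Y_x$ for the output on input $x$. Suppose $x,x+a\in\Gamma$, and let $E$ be any set of outputs. Applying DP to the $[0,1]$-valued function $y\mapsto\min\{1,e^\epsilon\chi(x+a,y)\}\mathbf 1_E(y)$ yields

$$\mathbb E\big[\chi(x,Y_x)\mathbf 1_E(Y_x)\big]\le e^{3\epsilon}\,\mathbb E\big[\chi(x+a,Y_{x+a})\mathbf 1_E(Y_{x+a})\big]+3\delta.\tag{15}$$

Reweight the law of $(X,Y)$ by $\chi/\mathbb E\chi$, and write $\mathbb E'$ for the new expectation. By (14), $\mathbb E\chi\ge1/4$. Maximize over $E$ in (15), average over $x$, and add the boundary mass $1/(n+1)$. Since $4\big(3\delta+1/(n+1)\big)\le13\delta$, the reweighted pair is $(3\epsilon,13\delta)$-stable. It also satisfies

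$$\rho\le\ell\ \text{ on its support},\qquad\mathbb E'\rho\le4\sup_{s\ge0}se^{-\epsilon s}=\frac4{e\epsilon},\qquad\mathbb E'(U-L)\le8b.$$

**Averaging.** Apply Theorem 1 to the reweighted pair with $V=\rho$ and $\sigma=\delta$. Here $\kappa=1+e^{3\epsilon}\le22$. We obtain a log-concave $\xi\in Q$ such that $\kappa\xi$ is $(6\epsilon,308\delta)$-stable, and

$$\overline\rho(\xi)\le\ell,\qquad\mathbb E\overline\rho(\xi)\le\frac4{e\epsilon}+\delta\le\frac2\epsilon.$$

Since $308\delta\le1/2$, we have $-\log(1-308\delta)\le616\delta$. By Lemma 2, $616\kappa\xi$ is $(\epsilon,\delta)$-stable.

The inequalities $L-\rho\Delta\le Ax\le U+\rho\Delta$ hold pointwise. Average them under a distribution in $\Pi(z)$ that attains $\overline\rho(z)$. With $z_0=\mathbb E'(U+L)/2$, this gives

$$|Az-z_0|\le4b+\overline\rho(z)\Delta\qquad(z\in Q).$$

The noise $Z=616\kappa(A\xi-z_0)$ is therefore private and satisfies $|Z|\le C(b+\ell\Delta)$. Moreover,

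$$\mathbb E\max_i\frac{|Z_i|}{b_i+\Delta_i/\epsilon}\le616\kappa\big(4+\epsilon\,\mathbb E\overline\rho(\xi)\big)\le616\cdot22\cdot6<C .$$

**Pure DP.** If $\delta=0$, apply the result with parameters $\delta_k\downarrow0$. The moment bound makes the noises $Z_k$ tight, so a subsequence converges weakly to some $Z$. By lower semicontinuity, $Z$ satisfies the same moment bound.

For continuous $f:\mathbb R^d\to[0,1]$ and $a\in S$, the inequalities $\mathbb Ef(Z_k)\le e^\epsilon\mathbb Ef(Z_k+Aa)+\delta_k$ pass to the limit. The limiting inequality extends to indicators of Borel sets by regularity. Hence $Z$ is $(\epsilon,0)$-private. ∎

## G Proof of Theorem 5

Suppose a mechanism has expected $\ell_\infty$ error at most $\alpha$ on every input. Add $2\alpha$ to each output. By Markov's inequality, the new mechanism satisfies the hypothesis of Theorem 4 with $b=3\alpha\mathbf 1$. Thus $\mathrm{Pad}_{1/2}(A)\le3\,\mathrm{Err}(A)$.

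The moment bound in Theorem 4 gives $\mathrm{Err}(A)\le C\big(\mathrm{Pad}_{1/2}(A)+\|\Delta\|_\infty/\epsilon\big)$. This proves the second statement.

Now let $\delta>0$. Translating the bounded noise of Theorem 4 so that it is non-negative gives

$$\mathrm{Cap}(A)\le2C\big(3\,\mathrm{Err}(A)+\ell\|\Delta\|_\infty\big).$$

By definition, $\mathrm{Pad}(A)\le\mathrm{Cap}(A)$ and $\mathrm{Err}(A)\le\mathrm{Cap}(A)$. Theorem 2 gives $\mathrm{Cap}(A)\le500\,\mathrm{Pad}(A)$, and Lemma 1 gives $\ell\|\Delta\|_\infty\le8\,\mathrm{Pad}(A)$. Together these prove the first statement. ∎

## H Proof of Theorem 6

Noise is private for $A_T$ exactly when it is private for $-A_T$, so the argument below covers both workloads.

**Upper bound.** Proposition 2(b) and Theorem 5 give private noise supported on $[0,R]^T$ with $R=O(\Psi(T)+\ell)$. It does not depend on the data, so it can be drawn in advance and added online.

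**Lower bound.** Suppose a one-sided mechanism has time-averaged expected overhead at most $\beta$ on every input. Theorem 2 gives private noise $0\le Z\le500\,b$, where $b\ge0$ is a convex combination of mean overhead vectors. Hence $T^{-1}\sum_tb_t\le\beta$.

Lemma 1, applied to this noise, gives $500\,b_t\ge\ell/8$ for every $t$. So $\beta=\Omega(\Lambda/\epsilon)$.

At least $k=\lceil T/2\rceil$ rounds $t_1<\dots<t_k$ satisfy $b_{t_j}\le2\beta$. Put $B=\lceil1/\epsilon\rceil$, and split a stream of $kB$ bits into $k$ blocks of length $B$. Form a histogram $x$ by placing the sum of block $j$ in round $t_j$ and zero in all other rounds. Adjacent bit streams give adjacent histograms.

Release $A_Tx+Z$, and use its coordinate $t_j$ to estimate every prefix sum that ends in block $j$. This is an $(\epsilon,\delta)$-DP mechanism for binary prefix sums whose error never exceeds $1000\beta+B$. Proposition 2(a) gives

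$$1000\beta+2/\epsilon\ \ge\ c\,\Psi(kB\epsilon)\ \ge\ c\,\Psi(T/2).$$

Since $\Lambda\ge\log2$, the term $2/\epsilon$ is at most half the right side once $T$ exceeds a universal constant. Hence $\beta=\Omega(\Psi(T))$. ∎
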